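# A SHORT PROOF OF THE CONVERGENCE OF NEWTON'S METHOD UNDER A NONDECREASING $\omega^\star$-CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal theorem of Argyros and Hilout for Newton's method in Banach spaces, in which the second derivative is bounded by a nondecreasing function of the distance to the starting point. Under their hypotheses the majorizing sequence consists of the partial sums of a geometric series, and convergence reduces to the inequality $\rho_{n+1}\le\rho_n^2$ for a scaled residual. The same inequality gives explicit quadratic error bounds with no further assumption. A Hammerstein equation serves as an illustration.

2020 *Mathematics Subject Classification*: 65J15, 47J25, 49M15.

*Key words and phrases*: Newton's method, Banach space, semilocal convergence, majorizing sequence, $\omega^\star$-conditioned second derivative.

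## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be twice Fréchet differentiable. This note deals with solving

$$F(x)=0 \tag{1.1}$$

by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0,\ x_0\in\mathcal D). \tag{1.2}$$

Kantorovich's classical theorem [9], [10] assumes a constant bound on $F''$. Hernández [8] and Ezquerro and Hernández [6] allowed a bound $\|F''(x)\|\le\omega(\|x\|)$. Argyros and Hilout [3] worked with the centered, affine invariant condition

$$\|F'(x_0)^{-1}F''(x)\|\le\omega^\star(\|x-x_0\|)\qquad(x\in\mathcal D). \tag{1.3}$$

Their main result [3, Theorem 2.3] treats nondecreasing $\omega^\star$. Its proof compares the iterates with a nonlinear scalar recurrence, whose convergence is quoted from Argyros [1].

We prove that theorem under its original hypotheses, which are listed in Section 2. The key observation is that the equation defining the radius in [3] can be written as $L\eta=2(1-L_0\eta)^2$. This has three consequences:

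1. The scalar recurrence is solved exactly, so no convergence lemma is needed for it.
2. A single induction on the residual gives the existence of the iterates, their convergence and the error bound. It uses only the mean value and Taylor inequalities and the Neumann series.
3. The error bound stated in [3, Theorem 2.3] turns out to be only linear. The quadratic convergence announced in [3] is nevertheless true, and follows from the same induction.

The closest earlier argument known to us is the direct proof by Ciarlet and Mardare [5] of a one-constant form of Kantorovich's theorem. It corresponds to $L_0=L$ below. Further comparisons are made in Remark 2.5.

Section 2 contains the proof and two complements. Section 3 contains an example.

## 2. Semilocal convergence analysis

Write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. Fix $x_0\in\mathcal D$ at which $F'$ has a bounded inverse. The hypotheses of [3] are the following.

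$(\mathcal C_1)$ $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

$(\mathcal C_2)$ Condition (1.3) holds, and $\omega^\star(tr)\le h(t)\omega^\star(r)$ for $t\in[0,1]$ and $r\ge0$. Here $\omega^\star:[0,\infty)\to[0,\infty)$ and $h:[0,1]\to[0,\infty)$ are continuous and nondecreasing.

Put

$$H=\int_0^1h(t)\,dt,\quad \overline L(r)=\omega^\star(r+\|x_0\|),\quad \overline L_0(r)=H\omega^\star(r),\quad \Omega(r)=\int_0^r\omega^\star(s)\,ds.$$

$(\mathcal C_3)$ There is a least positive zero $r_0$ of

$$g(r)=\Big(\overline L(r)+4\overline L_0(r)+\sqrt{\overline L(r)^2+8\overline L(r)\overline L_0(r)}\Big)\eta-4.$$

$(\mathcal C_4)$ $\overline L_0\le\overline L$ on $[0,r_0]$.

$(\mathcal C_5)$ $\overline U(x_0,r_0)\subseteq\mathcal D$.

$(\mathcal C_6)$ There is a least positive zero $r^\star$ of

$$q(r)=\int_0^1\Omega((1-t)r_0+tr)\,dt-1,$$

and $r^\star\ge r_0$.

Since $\Omega(r)=r\int_0^1\omega^\star(sr)\,ds$, this $q$ is the function written as a double integral in [3]. Set $L=\overline L(r_0)$ and $L_0=\overline L_0(r_0)$, and define

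$$t_0=0,\qquad t_1=\eta,\qquad t_{n+2}=t_{n+1}+\frac{L(t_{n+1}-t_n)^2}{2(1-L_0t_{n+1})},\qquad t^\star=\sup_n t_n. \tag{2.1}$$

We first solve this recurrence.

**LEMMA 2.1.** *Assume $(\mathcal C_2)$ and $(\mathcal C_3)$, and put $a=1-L_0\eta$. Then $\eta$, $L$ and $a$ are positive, and for all $n\ge0$,*

$$L\eta=2a^2,\qquad 1-L_0t_n=a^n,\qquad t_{n+1}-t_n=\eta a^n. \tag{2.2}$$

*Proof.* Since $0\le L_0\le HL$, the equation $g(r_0)=0$ forces $\eta>0$ and $L>0$. It can be written as

$$4a-L\eta=\eta\sqrt{L^2+8LL_0},$$

so $a>0$. Squaring gives $16a^2-8aL\eta=8L\eta(1-a)$, that is, $L\eta=2a^2$. The other two identities hold for $n=0$. If they hold for $n$, then

$$1-L_0t_{n+1}=a^n-L_0\eta a^n=a^{n+1},\qquad t_{n+2}-t_{n+1}=\frac{L\eta^2a^{2n}}{2a^{n+1}}=\eta a^{n+1}.\qquad\blacksquare$$

The next statement is [3, Theorem 2.3], with uniqueness asserted up to the radius $r^\star\ge t^\star$.

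**THEOREM 2.2.** *Assume $(\mathcal C_1)$–$(\mathcal C_6)$ and $t^\star\le r_0$. Then all Newton iterates (1.2) exist and lie in $\overline U(x_0,t^\star)$. They converge to a zero $x^\star\in\overline U(x_0,t^\star)$ of $F$, and*

$$\|x_n-x^\star\|\le t^\star-t_n\qquad(n\ge0). \tag{2.3}$$

*There is no other zero of $F$ in $U(x_0,r^\star)\cap\mathcal D$, and hence none in $U(x_0,t^\star)\cap\mathcal D$.*

*Proof.* Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the hypotheses, the iterates nor the zeros. So let $F'(x_0)=I$. By $(\mathcal C_2)$ and the mean value inequality,

$$\|F'(x)-I\|\le\Omega(\|x-x_0\|)\quad(x\in\mathcal D),\qquad \Omega(r)\le H\omega^\star(r)r\le L_0r\quad(0\le r\le r_0). \tag{2.4}$$

On $\overline U(x_0,r_0)$ we have $\|F''\|\le\omega^\star(r_0)\le L$. For $x,y$ in this ball, Taylor's inequality therefore gives

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac L2\|y-x\|^2. \tag{2.5}$$

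We claim that, for each $n$, the iterate $x_n$ exists and

$$\|x_n-x_0\|\le t_n,\qquad \rho_n:=\frac{\|F(x_n)\|}{\eta a^{2n}}\le1. \tag{2.6}$$

For $n=0$ this is $(\mathcal C_1)$. Suppose it holds for $n$. Then $\|F'(x_n)-I\|\le L_0t_n=1-a^n$ by (2.4) and (2.2). By the Neumann series, $F'(x_n)$ has an inverse of norm at most $a^{-n}$. Thus $x_{n+1}$ exists, and

$$\|x_{n+1}-x_n\|\le\rho_n\eta a^n=\rho_n(t_{n+1}-t_n). \tag{2.7}$$

In particular $\|x_{n+1}-x_0\|\le t_{n+1}\le r_0$. Now (1.2), (2.5) and $L\eta=2a^2$ give

$$\|F(x_{n+1})\|\le\tfrac L2(\rho_n\eta a^n)^2=\rho_n^2\,\eta a^{2n+2},\qquad\text{that is,}\qquad \rho_{n+1}\le\rho_n^2. \tag{2.8}$$

This proves the claim.

Summing (2.7) gives $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. Hence $\{x_n\}$ converges to a point $x^\star\in\overline U(x_0,t^\star)$ satisfying (2.3). As $t^\star=\sum_n\eta a^n$ is finite, we have $a<1$, and (2.6) yields $F(x^\star)=0$.

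Finally, let $y\in U(x_0,r^\star)\cap\mathcal D$ be a zero of $F$, and put $z_t=(1-t)x^\star+ty$. Then

$$y-x^\star=\int_0^1(I-F'(z_t))(y-x^\star)\,dt.$$

By (2.4) and $(\mathcal C_6)$, it follows that $\|y-x^\star\|\le c\|y-x^\star\|$, where

$$c=\int_0^1\Omega(\|z_t-x_0\|)\,dt<\int_0^1\Omega((1-t)r_0+tr^\star)\,dt=1.$$

To justify the strict inequality, note that both integrands are continuous and the first never exceeds the second. They differ at $t=1$, because $\|y-x_0\|<r^\star$ and $\Omega'(r^\star)=\omega^\star(r^\star)>0$ (otherwise $q(r^\star)=-1$). Hence $y=x^\star$. $\blacksquare$

This completes the proof of the theorem of [3]. Condition $(\mathcal C_4)$ was not used.

By (2.2), we have $L_0t^\star=1$, and the right side of (2.3) equals $a^n/L_0$. Thus (2.3) expresses only linear convergence. The quadratic estimate [3, (2.9)] is not available, since it requires $g(r_0)<0$. However, (2.8) gives quadratic convergence as soon as one $\rho_n$ is less than $1$, and the minimality of $r_0$ ensures this.

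**COROLLARY 2.3.** *Under the hypotheses of Theorem 2.2, the number $\kappa=\omega^\star(\eta)/L$ is less than $1$, and $x^\star$ lies in the open ball $U(x_0,t^\star)$. Moreover,*

$$\|x_n-x^\star\|\le\kappa^{2^{n-1}}(t^\star-t_n)\qquad(n\ge1), \tag{2.9}$$

$$\|x_{n+1}-x^\star\|\le\frac{L}{2a(1-\kappa)}\|x_n-x^\star\|^2\qquad(n\ge0). \tag{2.10}$$

*Proof.* We have $0<\eta<t^\star\le r_0$, so $\kappa\le1$. If $\kappa=1$, then $\omega^\star$ is constant on $[\eta,r_0+\|x_0\|]$. This gives $g(\eta)=g(r_0)=0$, contrary to the minimality of $r_0$.

Keep the normalization $F'(x_0)=I$. On the segment from $x_0$ to $x_1$ we have $\|F''\|\le\kappa L$. Hence $\|F(x_1)\|\le\kappa L\eta^2/2=\kappa\eta a^2$, that is, $\rho_1\le\kappa$. By (2.8), $\rho_k\le\kappa^{2^{n-1}}$ for $k\ge n\ge1$, and summing (2.7) gives (2.9).

Summing (2.7) also shows that $x^\star$ and all the iterates lie within distance $\eta+\kappa(t^\star-\eta)<t^\star$ of $x_0$. Since $L_0\eta=1-a$ and $L_0t^\star=1$, (2.4) gives $\|F'(x_n)-I\|\le1-a(1-\kappa)$. Thus $\|F'(x_n)^{-1}\|\le1/(a(1-\kappa))$. Now (2.10) follows from (2.5) and the identity

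$$F'(x_n)(x_{n+1}-x^\star)=F(x^\star)-F(x_n)-F'(x_n)(x^\star-x_n).\qquad\blacksquare$$

The argument also works when the equation $g(r_0)=0$ is relaxed to an inequality.

**PROPOSITION 2.4.** *Assume $(\mathcal C_1)$ and $(\mathcal C_2)$. In place of $(\mathcal C_3)$, let $r_0$ be any positive number with $g(r_0)\le0$ and $L_0=\overline L_0(r_0)>0$. With $L=\overline L(r_0)$, put*

$$\bar\eta=\frac4{L+4L_0+\sqrt{L^2+8LL_0}},\qquad \theta=\frac{\eta}{\bar\eta}\le1,\qquad b=1-L_0\bar\eta.$$

*Then $0<b<1$, the sequence (2.1) is well defined, and*

$$1-L_0t_n\ge b^n,\qquad 0\le t_{n+1}-t_n\le\bar\eta\,b^n\theta^{2^n}\qquad(n\ge0). \tag{2.11}$$

*If also $(\mathcal C_5)$ and $(\mathcal C_6)$ hold and $t^\star\le r_0$, then so do the conclusions of Theorem 2.2.*

*Proof.* The calculation in Lemma 2.1, with $\bar\eta$ for $\eta$, gives $b>0$ and $L\bar\eta=2b^2$. Also $b<1$, since $L_0>0$. Write $s_n=t_{n+1}-t_n$. Estimates (2.11) hold for $n=0$. If they hold for $n$, then

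$$1-L_0t_{n+1}\ge b^n-L_0\bar\eta b^n=b^{n+1},\qquad 0\le s_{n+1}\le\frac{L(\bar\eta b^n\theta^{2^n})^2}{2b^{n+1}}=\bar\eta\,b^{n+1}\theta^{2^{n+1}}.$$

For the last assertion, normalize $F'(x_0)=I$ and replace the second inequality of (2.6) by $\|F(x_n)\|\le(1-L_0t_n)s_n$. Then (2.4) gives $\|x_{n+1}-x_n\|\le s_n$, and (2.5) gives

$$\|F(x_{n+1})\|\le Ls_n^2/2=(1-L_0t_{n+1})s_{n+1}.$$

This closes the induction and shows that $F(x_n)\to0$. Convergence, (2.3) and uniqueness follow as before. $\blacksquare$

**REMARK 2.5.** The relation to earlier proofs is as follows.

(a) The proof in [3] combines an induction on steps and nested balls with the convergence lemma quoted from [1]. Lemmas of that kind have been obtained by studying a sequence of auxiliary polynomials and their roots; see [2]. Here the identities (2.2) replace that lemma entirely. For $L_0>0$, its main estimate [3, (2.8)] is recovered in (2.11), where $\theta$ and $b$ are the numbers $2q_0$ and $\delta/2$ of [3].

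(b) Other simplified proofs of the classical Kantorovich theorem are given by Ciarlet and Mardare [5] and by Argyros and Ren [4]. The idea of a direct induction with geometric bounds appears in [5], with ratio $1/2$, which is the value of $a$ when $L_0=L$. When $L_0<L$, the equation $g(r_0)=0$ gives $2L\eta>1$, so the classical hypothesis fails for the constants $L$ and $\eta$.

(c) One can also approach (1.3) through Kantorovich's majorant principle [10], [7], with the function $\eta-t+\int_0^t\Omega(s)\,ds$. To reach (2.3) that way, one must analyze the scalar Newton iteration for this function, prove that it majorizes (1.2), and compare it with (2.1). Our proof needs no such intermediate iteration.

(d) Carrying a distance bound and a residual bound together, as in (2.6), is a known device; see Ferreira and Svaiter [7]. The use of a scaled quantity with a quadratic recurrence goes back to Kantorovich [9]. The uniqueness argument is the standard one, also used in [3].

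## 3. Applications

The following example satisfies all the hypotheses and shows the difference between (2.3) and (2.9).

**EXAMPLE 3.1.** Take $\mathcal D=\mathcal X=\mathcal Y=C[0,1]$ with the maximum norm, and let $\mathcal G(s,t)=\min(s,t)-st$. Consider

$$F(x)(s)=x(s)-y(s)-\frac83\int_0^1\mathcal G(s,t)x(t)^3\,dt,\qquad \|y\|\le\eta:=\frac{3-\sqrt5}2.$$

For affine $y$, equation (1.1) is the boundary value problem $x''+\frac83x^3=0$, $x(0)=y(0)$, $x(1)=y(1)$.

Let $x_0=0$, so that $F'(x_0)=I$ and $\|F(x_0)\|\le\eta$. Since $\mathcal G\ge0$ and $\max_s\int_0^1\mathcal G(s,t)\,dt=1/8$, we have $\|F''(x)\|\le2\|x\|$. With $\omega^\star(r)=2r$ and $h(t)=t$ we find

$$\overline L(r)=2r,\qquad \overline L_0(r)=r,\qquad g(r)=4r-4,\qquad q(r)=\frac{r^2+r-2}{3}.$$

Hence $r_0=r^\star=t^\star=1$, and Theorem 2.2 applies. Here $a=(\sqrt5-1)/2$ and $\kappa=\eta=a^2$. Thus $F$ has exactly one zero $x^\star$ in $U(0,1)$. For $n\ge1$, estimates (2.3) and (2.9) read

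$$\|x_n-x^\star\|\le a^n\qquad\text{and}\qquad\|x_n-x^\star\|\le a^{2^n+n}.$$

At $n=5$ these bounds are about $9\cdot10^{-2}$ and $2\cdot10^{-8}$.

## Conclusion

The hypotheses of the Argyros–Hilout theorem for nondecreasing $\omega^\star$ force the identity $L\eta=2(1-L_0\eta)^2$. This identity solves the majorizing recurrence and reduces the convergence proof to $\rho_{n+1}\le\rho_n^2$. Together with the minimality of $r_0$, it also gives quadratic convergence.
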